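\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathcal T}
\newcommand{\D}{{\mathscr D}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}

\title[Trees confused by pairwise comparisons]{Which phylogenies can be confused by pairwise sequence comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distance methods see an alignment only through its pairs of sequences. Steel showed that, under the equal input model with gamma rates of unknown shape, two different trees can have identical pairwise distributions, and he asked whether the second tree can be arbitrary. We show that it cannot. Two distinct binary trees can be confused if and only if they differ by one nearest-neighbor interchange, and we describe all branch lengths for which this happens. In particular, at most two trees fit the same pairwise distributions. The confusion is not special to gamma rates: {\em any} two distinct rate distributions confuse every such pair of trees. They confuse no other pair exactly when the function converting one distance correction into the other has no inflection point. With invariable sites this condition can fail, but confusable trees still differ in at most five edges, whatever the number of taxa. For mixtures of $c$ rate classes the number of differing edges is bounded in terms of $c$ alone, and it can be exponential in $c$.
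\end{abstract}
\maketitle

\section{Introduction}

Sites in a DNA sequence evolve at different rates, and the distribution of these rates is rarely known in advance. It must then be estimated along with the tree, and one has to ask whether the data can separate the two. If the rate distribution is unrestricted they cannot, even with infinitely long sequences \cite{ssh}. For gamma distributed rates, Allman, An\'e and Rhodes \cite{aar} proved that the distribution of site patterns does identify the tree. Mossel and Roch \cite{mr} obtained identifiability on large trees for a broad non-parametric class of rate distributions. Both results use the joint behaviour of more than two sequences.

Distance methods have only pairs of sequences to work with, and Steel \cite{steel} showed that this is a real loss. Fix an equal input model, two different gamma shape parameters, and a binary tree $\T$ with at least four leaves. His theorem provides a different binary tree $\T'$, and positive branch lengths on both trees, for which all pairwise distributions coincide. In his construction $\T'$ is a nearest-neighbor interchange (NNI) of $\T$. He asked whether the result extends to other reversible rate matrices, and whether $\T'$ can be given an arbitrary topology.

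In this paper we answer the second question, and turn Steel's theorem into a characterization. Under gamma rates, the pairs of distinct trees that can be confused are precisely the NNI pairs, and the four subtrees around the interchanged edge must be clock-like. We also remove the gamma assumption. Any two distinct rate distributions confuse every NNI pair, and we determine exactly when they confuse nothing else. When they do confuse other pairs, we bound the number of edges affected, independently of the number of taxa, for the rate distributions in common use.

The reason for this rigidity is simple. Changing the assumed rate distribution applies an increasing non-linear function to all the distances. Such a function respects equalities between distances, so it does no harm to a clock-like subtree. But two sister taxa with unequal branch lengths have distances to all other taxa that differ by a constant. If they remain sisters after the transformation, the same must be true of the new distances, and a non-linear function can achieve this at only a few values.

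We should mention some related work. Baake \cite{baake} gave an earlier example of two trees with equal pairwise distributions, in a model with invariable sites. Steel's first question was answered by Wu and Susko \cite{ws}. They showed that, apart from degenerate cases, pairwise distributions identify the general time-reversible (GTR) model with gamma rates when the rate matrix has two distinct non-zero eigenvalues. Chai and Housworth \cite{ch} studied the corresponding problem with invariable sites. The equal input model, which has only one non-zero eigenvalue, is an exception in both papers. The analysis of a misspecified distance correction through its convexity is due to Susko, Inagaki and Roger \cite{sir}. McTavish, Steel and Holder \cite{msh} extended it to show that essentially every misspecified correction misleads Neighbor-Joining on some quartet. Those two papers concern the tree that a method prefers, whereas we require the wrong tree to fit exactly. Finally, we borrow two ideas. The grafting of clock-like subtrees is from \cite{steel}. The observation that the ranking of the distances reveals the edges containing midpoints of paths comes from work on ordinal methods \cite{khm,ms}.

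\section{Definitions and observations}

Throughout, $X$ is a set of $n\geq4$ taxa, trees are binary phylogenetic $X$--trees, and branch lengths are strictly positive; see \cite{sem} for background. We write $l_{ab}$ for the distance between taxa $a$ and $b$ in $(\T,l)$. Each edge induces a {\em split} $A|B$ of $X$, which is {\em non-trivial} if $|A|,|B|\geq2$. A {\em cherry} is a pair of leaves with a common neighbor. Let $\Delta(\T,\T')$ be the number of splits of $\T$ that are not splits of $\T'$. Then $\Delta=0$ exactly when $\T=\T'$, and $\Delta=1$ exactly when the trees differ by one NNI. A rooted tree is {\em clock-like} if all its leaves are at the same distance from the root, called its {\em height}. A single leaf has height $0$.

By the four-point condition, $\T$ displays the quartet $ab|cd$ if and only if
\begin{equation}\label{four}
l_{ab}+l_{cd}<l_{ac}+l_{bd}=l_{ad}+l_{bc}.
\end{equation}
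Conversely, any six numbers satisfying (\ref{four}) are the path lengths of a unique weighting of $ab|cd$. The interior edge has positive weight, and the edge at leaf $i$ has the (possibly non-positive) weight
\begin{equation}\label{pend}
\tfrac12\min\{l_{ij}+l_{im}-l_{jm}: i,j,m\mbox{ distinct}\}.
\end{equation}

Sites evolve under an irreducible reversible rate matrix $Q$ with stationary distribution $\pi$. We choose the unit of time so that the non-zero eigenvalue of $Q$ closest to zero is $-1$. Each site has a random rate $R\geq0$ drawn from a {\em rate distribution} $\D$ with mean $1$. Put
$$\psi_\D(x)=\EE\, e^{-xR}.$$
The joint distribution of the states at taxa $a$ and $b$ is the matrix $J_{ab}=\Pi\,\EE\exp(Rl_{ab}Q)$, where $\Pi={\rm diag}(\pi)$. In the {\em equal input model}, $Q_{\mu\nu}=\pi_\nu$ for $\mu\neq\nu$, and
\begin{equation}\label{J}
J_{ab}^{\mu\nu}=\pi_\mu\pi_\nu+\pi_\mu({\bf 1}_{\mu=\nu}-\pi_\nu)\,\psi_\D(l_{ab}).
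\end{equation}
(Our branch lengths are those of \cite{steel} divided by $1-\sum_\mu\pi_\mu^2$.)

Given two rate distributions $\D$ and $\D'$, we say that $(\T,l)$ and $(\T',l')$ {\em match} if
$$\psi_\D(l_{ab})=\psi_{\D'}(l'_{ab})\quad\mbox{for all }a,b\in X.$$
We call $\T$ and $\T'$ {\em confusable} if they match for some choice of branch lengths.

\medskip
\noindent{\bf Fact One:} Under a fixed equal input model, two trees match if and only if their matrices $J_{ab}$ agree for all $a,b$. Under any two GTR models, agreement of these matrices implies that the trees match.

The first statement follows from (\ref{J}). For the second, $\Pi$ is given by the row sums of $J_{ab}$, and $\psi_\D(l_{ab})$ is the second largest eigenvalue of $\Pi^{-1}J_{ab}$. Thus our constructions concern the equal input model, while our restrictions on matching trees apply to all GTR models, even with unknown $Q$.

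The function $\psi_\D$ decreases from $1$ to $\D(\{0\})$. It is analytic with negative derivative on $(0,\infty)$, and has right derivative $-1$ at $0$. Define the {\em conversion function}
$$f=\psi_{\D'}^{-1}\circ\psi_\D\quad\mbox{on the interval}\quad I=\{x\geq0:\psi_\D(x)>\D'(\{0\})\}.$$
Two trees match exactly when $l'_{ab}=f(l_{ab})$ for all $a,b$. Exchanging $\D$ and $\D'$ replaces $f$ by $f^{-1}$, and $I=[0,\infty)$ for at least one of the two orders.

\medskip
\noindent{\bf Fact Two:} We have $f(0)=0$, and $f$ is analytic with $f'>0$ in the interior of $I$. If $\D\neq\D'$, then $f$ is not affine on any interval.

Indeed, if $f$ were affine on an interval, then analyticity, $f(0)=0$ and $f'(0)=1$ would make it the identity. The two Laplace transforms would then agree, giving $\D=\D'$.

So for $\D\neq\D'$ the zeros of $f''$ in the interior of $I$ are isolated. An {\em inflection point} is one at which $f''$ changes sign. If there is none, then $f$ is strictly convex or strictly concave. The {\em chord number} $K=K(\D,\D')$ is the supremum, over $\delta,\eta>0$, of the number of solutions $x>0$ of
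\begin{equation}\label{chord}
f(x+\delta)-f(x)=\eta .
\end{equation}
It is symmetric in $\D$ and $\D'$. If $f$ has no inflection point, the left side of (\ref{chord}) is strictly monotone in $x$, so $K=1$.

\medskip
\noindent{\bf Fact Three:} Suppose that $(\T,l)$ and $(\T',l')$ match. If an edge of $\T$ contains the midpoint of a path between two leaves, possibly as an endpoint, then its split is also a split of $\T'$.

To see this, let the leaves be $a$ and $b$, and partition the taxa $z$ by the sign of $l_{az}-l_{bz}$. If the midpoint is interior to an edge, there are two classes, and they form the split of that edge. If it is a vertex, there are three classes, and they are the leaf sets of the three branches at that vertex. Since $f$ is strictly increasing, $l'$ gives the same partition, and it has the same interpretation in $\T'$.

Call $a$ and $b$ {\em twins} if $l_{az}=l_{bz}$ for all $z\neq a,b$. By the description just given, twins are the same thing as a cherry with two equal branch lengths. Matching trees have the same twins. Starting from a matching pair, delete one of a pair of twins and restrict both trees to the remaining taxa. Repeat until there are no twins or only three taxa are left. We call the resulting matching pair a {\em core}.

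Each step merges two sister clock-like subtrees whose leaves are equidistant from their common parent. By induction, $\T$ and $\T'$ are therefore obtained from the two core trees by replacing each leaf $i$ with a rooted tree $t_i$. This tree has the same topology in $\T$ and $\T'$, and is clock-like in both. In particular,
\begin{equation}\label{core}
\Delta(\T,\T')\leq m-3\quad\mbox{if a core has $m$ taxa}.
\end{equation}

\section{Results}

The gamma distribution with shape $k$ has $\psi_\D(x)=(1+x/k)^{-k}$. For shapes $k$ and $k'$ the conversion function is
\begin{equation}\label{gam}
f(x)=k'\big((1+x/k)^{k/k'}-1\big),\qquad x\geq0,
\end{equation}
which is strictly convex if $k>k'$ and strictly concave if $k<k'$. Our main result is the following.

\begin{theorem}\label{main}
Let $\D$ and $\D'$ be any two distinct rate distributions.
\begin{itemize}
\item[(i)] Any two trees that differ by one NNI are confusable, and the branch lengths can be taken arbitrarily short.
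\item[(ii)] If $f$ has no inflection point, then no other two distinct trees are confusable. This applies to any two gamma distributions with different shapes.
\item[(iii)] If $f$ has an inflection point, then for every $n\geq5$ there are confusable trees with $\Delta(\T,\T')=2$.
\end{itemize}
\end{theorem}

In case (ii) we can also find all the branch lengths involved. By symmetry we may take $f$ to be convex.

\begin{theorem}\label{lengths}
Suppose that $f$ is strictly convex, and let $(\T,l)$ have all its distances in $I$. Then $(\T,l)$ matches a tree of a different topology if and only if $\T$ has an interior edge whose four adjacent subtrees are clock-like and can be numbered $t_1t_2|t_3t_4$ so that
\begin{itemize}
\item[(a)] $l_{12}<l_{13}<\min(l_{14},l_{23})$ and $\max(l_{14},l_{23})<l_{24}<l_{34}$;
\item[(b)] $f(l_{12})+f(l_{34})=f(l_{13})+f(l_{24})$;
\item[(c)] $f(2h_i)<f(l_{ij})+f(l_{im})-f(l_{jm})$ for all distinct $i,j,m\in\{1,2,3,4\}$.
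\end{itemize}
Here $h_i$ is the height of $t_i$, and $l_{ij}$ is the distance between a leaf of $t_i$ and a leaf of $t_j$. The other tree is then $t_1t_4|t_2t_3$.
\end{theorem}

\begin{corollary}\label{gammacor}
Suppose that rates are gamma distributed with unknown shape. Then at most two trees are compatible with any given collection of matrices $J_{ab}$. If $n\geq5$ and the generating tree has no twins, these matrices determine the tree, its branch lengths and the shape.
\end{corollary}

Inflection points do occur in standard models, and the next result limits their effect.

\begin{theorem}\label{bound}
Suppose that $K=K(\D,\D')$ is finite, and that $(\T,l)$ and $(\T',l')$ match. Then a core has at most $K2^{K+2}$ taxa. If $K\leq2$ and $\T\neq\T'$, it has at most $8$ taxa.
\end{theorem}

The $\Gamma$+I distribution with parameters $(k,p)$ has mass $p\in[0,1)$ at zero, and is otherwise gamma with shape $k$. Let $\F_c$ be the set of rate distributions that are mixtures of at most $c$ components, each a point mass or a gamma distribution. It includes the discrete gamma and free-rate models with $c$ classes.

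\begin{corollary}\label{families}
{\rm(i)} Let $\D$ and $\D'$ be distinct $\Gamma$+I distributions with parameters $(k,p)$ and $(k',p')$, where $p\geq p'$. Then all confusable trees have $\Delta(\T,\T')\leq5$. There are confusable trees with $\Delta(\T,\T')>1$ on five or more taxa if and only if
\begin{equation}\label{infl}
(k/k'-1)(1-p)>(k+1)(p-p')>0 .
\end{equation}
{\rm(ii)} For each $c$ there is a number $N_c$ such that, for all distinct $\D,\D'\in\F_c$, a core of any matching pair has at most $N_c$ taxa. In particular, $\Delta(\T,\T')<N_c$.
\end{corollary}

The number $N_c$ must grow at least exponentially.

\begin{theorem}\label{lower}
Let $\D$ be a rate distribution supported on exactly $c$ points, all positive.
\begin{itemize}
\item[(i)] If $c\geq5$, there is a rate distribution $\D'$ on $c$ points for which two trees on $3\cdot4^{c-4}$ taxa, with $\Delta(\T,\T')=4^{c-4}$, are confusable.
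\item[(ii)] If $2c>\binom n2$, then for any two trees on $n$ taxa there is a rate distribution $\D'$ on $c$ points for which they are confusable.
\end{itemize}
\end{theorem}

{\bf Remarks:} Steel's theorem is contained in the gamma case of Theorem~\ref{main}(i). Part (ii) answers his question about the topology of $\T'$. The clock-like subtrees in his proof might seem a mere convenience, but Theorem~\ref{lengths} shows that they are forced. They impose $n-4$ independent linear equations on $l$, so for $n\geq5$ the ambiguous branch lengths have measure zero, even when the competing shape is free to vary. Condition (\ref{infl}) says that the distribution with strictly more invariable sites has strictly smaller variance. It holds, for example, for $(k,p)=(2,\frac15)$ and $(k',p')=(1,0)$. Theorem~\ref{lower}(ii) is a pairwise analogue, with finitely many rate classes, of the non-identifiability result of \cite{ssh}.

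\medskip
{\em Proof of Theorems~\ref{main} and \ref{lengths}:}

\noindent We use the grafting device of \cite{steel} in the following form. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{graft}
Suppose that two trees match, and that the edge at leaf $i$ has length $\lambda$ in the first and $\lambda'$ in the second. Let $t$ be a clock-like rooted tree of height $h$, with $h<\lambda$, $2h\in I$ and $f(2h)<2\lambda'$. Replace leaf $i$ in the first tree by $t$, shortening its edge by $h$. The result matches the second tree with $i$ replaced by a clock-like tree of the same topology as $t$ and height $f(2h)/2$.
\end{lemma}

The conditions on $h$ hold whenever $h$ is small enough. We also need an elementary inequality. If $f$ is increasing and strictly convex on $[u',v']$, then
\begin{equation}\label{conv}
u'<u\leq v<v',\quad u'+v'\geq u+v\quad\Longrightarrow\quad f(u')+f(v')>f(u)+f(v).
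\end{equation}
This holds because $[v,v']$ is at least as long as $[u',u]$, and $f$ has a larger mean slope on it.

\smallskip
{\bf Every NNI pair is confusable:} By Fact Two there are arbitrarily small $x_0>0$ with $f''(x_0)\neq0$. Exchanging the roles of the two trees and distributions if necessary, assume that $f''(x_0)>0$. Number the subtrees around the interchanged edge so that $\T=t_1t_2|t_3t_4$ and $\T'=t_1t_4|t_2t_3$. By Lemma~\ref{graft} we may assume that each $t_i$ is a single leaf $i$.

Take $\epsilon>0$ so small that $f$ is strictly convex on $[x_0,x_0+7\epsilon]$. In $\T$, give the edge at leaf $i$ length $x_0/2+i\epsilon$, and give the interior edge length $e\in[0,\epsilon]$. Then
\begin{gather*}
l_{12}=x_0+3\epsilon,\qquad l_{13}=x_0+4\epsilon+e,\qquad l_{14}=l_{23}=x_0+5\epsilon+e,\\
l_{24}=x_0+6\epsilon+e,\qquad l_{34}=x_0+7\epsilon .
\end{gather*}
The quantity $f(l_{12})+f(l_{34})-f(l_{13})-f(l_{24})$ is positive at $e=0$ by (\ref{conv}), and negative at $e=\epsilon$. Choose $e\in(0,\epsilon)$ at which it vanishes. Using (\ref{conv}) again,
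\begin{equation}\label{flip}
f(l_{14})+f(l_{23})<f(l_{13})+f(l_{24})=f(l_{12})+f(l_{34}).
\end{equation}
So the numbers $f(l_{ij})$ are path lengths on $14|23$, with a positive interior edge. By (\ref{pend}), the pendant lengths tend to $f(x_0)/2>0$ as $\epsilon\to0$. All lengths are small when $x_0$ and $\epsilon$ are small. This proves Theorem~\ref{main}(i).

\smallskip
{\bf The case of no inflection point:} The following lemma holds for any conversion function, and will be used again for Theorem~\ref{bound}.

\begin{lemma}\label{structure}
Suppose that $(\T,l)$ and $(\T',l')$ match, have at least four taxa, and have no twins.
\begin{itemize}
\item[(a)] If $A|B$ is a non-trivial split of both trees and $a\in A$, then $l_{az}$ takes at most $K$ values as $z$ ranges over $B$.
\item[(b)] If the trees have no non-trivial split in common, then the taxa can be numbered so that $l_{iz}<l_{jz}$ whenever $i<j$ and $z\neq i,j$.
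\end{itemize}
\end{lemma}

By symmetry assume that $f$ is strictly convex, so $K=1$. Consider a core with at least four taxa; it has no twins. If it had a non-trivial common split $A|B$, then $B$ would contain a cherry of $\T$. The two leaves of this cherry are at different distances from any $a\in A$, contrary to Lemma~\ref{structure}(a). So we can number the core taxa as in Lemma~\ref{structure}(b).

For any four core taxa $a<b<c<d$ we then have
\begin{equation}\label{chain}
l_{ab}<l_{ac}<\min(l_{ad},l_{bc}),\qquad\max(l_{ad},l_{bc})<l_{bd}<l_{cd}.
\end{equation}
Put
$$\sigma_1=l_{ab}+l_{cd},\qquad\sigma_2=l_{ac}+l_{bd},\qquad\sigma_3=l_{ad}+l_{bc},$$
and let $\sigma_1',\sigma_2',\sigma_3'$ be the corresponding sums for $l'=f(l)$. For $s<t$, the two terms of $\sigma_t$ lie strictly between the two terms of $\sigma_s$. Hence (\ref{conv}) gives
\begin{equation}\label{mono}
s<t\mbox{ and }\sigma_s\geq\sigma_t\quad\Longrightarrow\quad\sigma'_s>\sigma'_t .
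\end{equation}
In each tree, two of the three sums are equal and exceed the third. If $\sigma_1$ were maximal, (\ref{mono}) would make $\sigma'_1$ the unique maximum in $\T'$, which is impossible. So $\sigma_1<\sigma_2=\sigma_3$. Now (\ref{mono}) gives $\sigma'_2>\sigma'_3$, and therefore $\sigma'_1=\sigma'_2>\sigma'_3$. We have shown that
\begin{equation}\label{quartets}
\T\mbox{ displays }ab|cd\mbox{ and }\T'\mbox{ displays }ad|bc,\quad\mbox{for all core taxa }a<b<c<d.
\end{equation}

If the core had five or more taxa, $\T'$ would display $14|23$, $15|23$ and $25|34$. The first two quartets say that $1$, $4$ and $5$ join the path between $2$ and $3$ at the same vertex. So $\T'$ displays $45|23$, contradicting the third. Thus
\begin{equation}\label{four2}
\mbox{a core has at most four taxa}.
\end{equation}
With (\ref{core}), this proves Theorem~\ref{main}(ii).

If $\T\neq\T'$, the core has exactly four taxa, and these represent four clock-like subtrees $t_1,\ldots,t_4$. By (\ref{quartets}), $\T=t_1t_2|t_3t_4$ and $\T'=t_1t_4|t_2t_3$. Condition (a) of Theorem~\ref{lengths} is (\ref{chain}), and (b) is $\sigma_1'=\sigma_2'$. In $\T'$ the subtree $t_i$ has height $f(2h_i)/2$. By (\ref{pend}), condition (c) says that the edge above it has positive length. So (a)--(c) are necessary.

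Conversely, suppose that (a)--(c) hold. Since $l_{13}+l_{24}=l_{14}+l_{23}$, conditions (a) and (b) together with (\ref{conv}) give (\ref{flip}). So the $f(l_{ij})$ are path lengths on $14|23$. By (c) and (\ref{pend}), the pendant length at $i$ exceeds $f(2h_i)/2\geq0$. Applying Lemma~\ref{graft} at each leaf completes the proof of Theorem~\ref{lengths}.

\smallskip
{\bf The case of an inflection point:} By Lemma~\ref{graft} it is enough to treat $n=5$. At an inflection point $x_0>0$ we have
$$f(x_0+u)=f(x_0)+\alpha u+\kappa u^m+O(u^{m+1}),$$
where $\alpha>0$, $\kappa\neq0$, and $m\geq3$ is odd. Let $\T$ have cherries $\{2,3\}$ and $\{4,5\}$, and let $\T'$ have cherries $\{1,2\}$ and $\{3,4\}$. Then $\Delta(\T,\T')=2$.

We regard functions on pairs of taxa as vectors in $\RR^{10}$. Let $W$ be the five-dimensional subspace of vectors of the form $(y_i+y_j)$. For a pair $P$, let $e_P$ be its coordinate vector, and let $\delta_P$ be the indicator vector of the pairs having exactly one member in $P$. Then $\delta_P\equiv-2e_P$ modulo $W$.

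Put $\xi_i={\rm sgn}(\kappa)(i-3)$. In $\T$, give the edge at leaf $i$ length $x_0/2+\epsilon(\xi_i+s)$. Give the interior edges next to $\{2,3\}$ and $\{4,5\}$ lengths $\epsilon^ma$ and $\epsilon^mb$. Expanding $f$, and noting that the constant term and the term linear in $\epsilon$ lie in $W$, we obtain
$$f(l)\equiv\epsilon^m\Big[\alpha(a\delta_{23}+b\delta_{45})+\kappa\big((\xi_i+\xi_j+2s)^m\big)_{ij}+\epsilon E\Big]\pmod W,$$
where $E$ is analytic in $(\epsilon,s,a,b)$ for small $\epsilon$. We wish to solve
\begin{equation}\label{ift}
\alpha(a\delta_{23}+b\delta_{45})+\kappa\big((\xi_i+\xi_j+2s)^m\big)_{ij}+\epsilon E-a'\delta_{12}-b'\delta_{34}\equiv0\pmod W.
\end{equation}
These are five equations in the five unknowns $s,a,b,a',b'$.

First take $\epsilon=s=0$. The second term of (\ref{ift}) is then $|\kappa|w$, where $w_{ij}=(i+j-6)^m$. Let $y=(-2^m,\,1-2^m,\,0,\,2^m-1,\,2^m)$. Then $w_{ij}=y_i+y_j$ for the six pairs
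\begin{equation}\label{six}
13,\ 14,\ 15,\ 24,\ 25,\ 35 .
\end{equation}
Evaluating the other four coordinates gives
$$w\equiv-Ae_{12}+Be_{23}-Be_{34}+Ae_{45}\equiv\tfrac12\big(A\delta_{12}-B\delta_{23}+B\delta_{34}-A\delta_{45}\big),$$
where $A=3^m-2^{m+1}+1>0$ and $B=2^m-2>0$. So (\ref{ift}) has the positive solution
$$\alpha a=b'=|\kappa|B/2,\qquad\alpha b=a'=|\kappa|A/2 .$$

At this solution, the columns of the Jacobian are, modulo $W$, non-zero multiples of $e_{12},e_{23},e_{34},e_{45}$ and of the vector $v_{ij}=(i+j-6)^{m-1}$. The first four are independent modulo $W$. Indeed, the pairs (\ref{six}) form a connected graph containing a triangle, so an element of $W$ that vanishes on them is zero. The linear functional $z\mapsto z_{14}+z_{25}-z_{15}-z_{24}$ vanishes on $W$ and on these four vectors, but equals $2$ on $v$. So the Jacobian is invertible.

By the implicit function theorem, (\ref{ift}) has a nearby solution, with $a,b,a',b'>0$, for all small $\epsilon>0$. For this solution,
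$$f(l)=(\lambda'_i+\lambda'_j)_{ij}+\epsilon^m(a'\delta_{12}+b'\delta_{34})$$
for some numbers $\lambda'_i$, which tend to $f(x_0)/2$ as $\epsilon\to0$. For small $\epsilon$ these are the path lengths of $\T'$ with positive branch lengths. This proves Theorem~\ref{main}(iii).
\hfill$\Box$

\medskip
{\em Proof of Corollary~\ref{gammacor}:}

\noindent Two fits with the same shape have the same distances, and hence the same tree and branch lengths. If $n\geq5$ and there are no twins, then (\ref{four2}) rules out a fit with a different shape. This proves the second statement.

For the first, suppose that three different trees fit. Their shapes are distinct, say $k_1>k_2>k_3$. All three fits rank the distances in the same way, so we can use the same core taxa, with the same numbering, for each pair of fits. There are four such taxa. By (\ref{gam}) and (\ref{quartets}), the tree with shape $k_2$ displays $14|23$ when compared with $k_1$, and $12|34$ when compared with $k_3$. This is a contradiction.
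\hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{bound}:}

\noindent Passing to a core, we may assume that there are $n\geq4$ taxa and no twins.

\smallskip
{\bf The case of a non-trivial common split:} Let $A|B$ be such a split, and root the subtree of $\T$ on $B$ at the corresponding edge. By Lemma~\ref{structure}(a), the leaves of this subtree lie at no more than $K$ depths. Let $Y$ be the set of leaves at one of these depths, and let $y\in Y$. Let $v_1,\ldots,v_h$ be the vertices above $y$, lowest first, at which other members of $Y$ branch off. Choose $y_t\in Y$ branching off at $v_t$.

Suppose that $h\geq1$. Each $v_t$ is the midpoint of the path from $y$ to $y_t$, so the distances $l_{yy_t}$ are distinct. By Fact Three, the set $C$ of taxa below $v_1$ is one side of a common split. This split is non-trivial, since $\{y,y_1\}\subseteq C\subseteq B$. The taxa $y_2,\ldots,y_h$ lie outside $C$, so Lemma~\ref{structure}(a) gives $h-1\leq K$.

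Thus the rooted binary tree spanned by $Y$ has at most $K+1$ branchings above any leaf, and $|Y|\leq2^{K+1}$. Hence $|B|\leq K2^{K+1}$. The same holds for $A$, so $n\leq K2^{K+2}$.

If $K\leq2$, we claim that $\T=\T'$ in this case. Let $v$ be a vertex of the subtree on $B$ with a child that is not a leaf. The subtree at that child contains a cherry. The two leaves of the cherry have different depths, so they account for all the depths that occur. A leaf below the other child of $v$ therefore has the same depth as one of them, and so $v$ is a midpoint. By Fact Three, the edges at $v$ give common splits. Every interior edge of the subtree has such a vertex $v$ as its upper end. The same argument applies to $A$. So every split of $\T$ is a split of $\T'$, as claimed.

\smallskip
{\bf The case of no non-trivial common split:} We first show that, for any splits $A|B$ of $\T$ and $C|D$ of $\T'$,
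\begin{equation}\label{table}
|A\cap C|\geq2\quad\Longrightarrow\quad|B\cap D|\leq K .
\end{equation}
Number the taxa as in Lemma~\ref{structure}(b), and take $a<b$ in $A\cap C$. As $z$ ranges over $B\cap D$, both $\delta=l_{bz}-l_{az}$ and $\eta=l'_{bz}-l'_{az}$ are positive constants. The numbers $l_{az}$ are distinct, and all solve (\ref{chord}). This proves (\ref{table}).

Let $\{a,b\}$ be a cherry of $\T'$. By (\ref{table}) with $C=\{a,b\}$, each subtree of $\T$ hanging from the path between $a$ and $b$ has at most $K$ leaves. So, as we move along this path, the side of the split containing $a$ grows from $1$ to $n-1$ taxa in steps of at most $K$. Suppose that $n\geq3K+3$. The first time this side has at least $K+2$ taxa it has at most $2K+1$. Hence $\T$ has a split $A|B$ with both sides of size at least $K+2$. By symmetry, $\T'$ has such a split $C|D$.

If one of the four intersections, say $A\cap D$, had at most one element, then $A\cap C$ and $B\cap D$ would each have at least $K+1$, contradicting (\ref{table}). So all four have at least two elements. By (\ref{table}), all four then have at most $K$. We conclude that
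$$n\leq\max(3K+2,\,4K).$$
This is at most $K2^{K+2}$, and is at most $8$ when $K\leq2$.
\hfill$\Box$

\medskip
{\em Proof of Corollary~\ref{families}:}

\noindent Combine Theorems~\ref{main} and \ref{bound} and inequality (\ref{core}) with the following lemma.
\hfill$\Box$

\begin{lemma}\label{chords}
{\rm(a)} For distinct $\Gamma$+I distributions with $p\geq p'$ we have $K\leq2$, and $f$ has an inflection point if and only if (\ref{infl}) holds.

{\rm(b)} For each $c$, the numbers $K(\D,\D')$ are bounded as $\D$ and $\D'$ range over distinct members of $\F_c$.
\end{lemma}

\medskip
{\em Proof of Theorem~\ref{lower}:}

\noindent A distribution on $c$ points can absorb small changes in $2c-1$ distances.

\begin{lemma}\label{interp}
Let $\D$ be as in Theorem~\ref{lower}, and let $z_1,\ldots,z_m$ be distinct positive numbers, with $m\leq2c-1$. If $x,y\in\RR^m$ are sufficiently close to $z$, there are a rate distribution $\D'$ on $c$ points and a number $\mu>0$ such that $\psi_\D(x_t)=\psi_{\D'}(\mu y_t)$ for all $t$.
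\end{lemma}

For (i), let $h=2c-8$. Take the complete rooted binary tree with $2^h$ tips. Place the tips at height $0$, and each vertex $j\geq1$ levels above them at height $(3+j)/2$. Then suppress the root. The distances between tips are $4,\ldots,h+3$. At each tip $v$ attach leaves $a_v,b_v,c_v$ at distances $1,2,3$ from $v$. In $\T$, let the paths from $v$ to $a_v$ and $b_v$ share an initial edge of length $\epsilon$. In $\T'$, let the paths to $b_v$ and $c_v$ do so instead. Both trees are binary, have $3\cdot2^h$ leaves, and satisfy $\Delta(\T,\T')=2^h=4^{c-4}$.

Leaves at different tips are the same distance apart in both trees, and this distance is an integer between $6$ and $h+9$. The three distances within a triple are $(3-2\epsilon,4,5)$ in $\T$ and $(3,4,5-2\epsilon)$ in $\T'$. For small $\epsilon$, apply Lemma~\ref{interp} with $z=(3,4,\ldots,h+9)$, which has $h+7=2c-1$ entries, and with
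$$x=(3-2\epsilon,4,5,6,\ldots,h+9),\qquad y=(3,4,5-2\epsilon,6,\ldots,h+9).$$
After the lengths in $\T'$ are multiplied by $\mu$, the trees match.

For (ii), give the edge at leaf $i$ length $2^i$ in both trees, and give every interior edge length $\epsilon$. As $\epsilon\to0$, the distances in both trees tend to the $\binom n2$ distinct numbers $2^i+2^j$. Now apply Lemma~\ref{interp} in the same way.
\hfill$\Box$

\section{Concluding comments}

Pairwise comparisons lose information under every misspecification of the rate distribution, but in the standard models the loss is narrowly confined. With gamma rates it affects at most one edge, and leaves a choice between two trees. With gamma rates and invariable sites it affects at most five edges, and it cannot affect a tree with nine or more taxa and no twins. These are statements about exact distributions. A tree whose four subtrees are close to clock-like may still be hard to distinguish from its neighbor using sequences of realistic length.

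Some questions remain. For $\Gamma$+I we have shown only that the largest possible value of $\Delta$ lies between $2$ and $5$. The bound $N_c$ comes from a non-quantitative argument, and we do not know whether its true growth is singly exponential, as Theorem~\ref{lower} would allow. It would also be of interest to extend Theorem~\ref{lengths} to non-binary trees.

\section{Appendix}

{\bf Proof of Lemmas~\ref{graft}, \ref{structure}, \ref{chords} and \ref{interp}.}

\medskip
{\em Proof of Lemma~\ref{graft}.}
For the second tree, take a copy of $t$ in which each vertex of height $g$ is moved to height $f(2g)/2$. Its branch lengths are positive because $f$ is strictly increasing. Attach it by an edge of length $\lambda'-f(2h)/2>0$. Two leaves of $t$ whose most recent common ancestor has height $g$ are at distance $2g$ in the first tree and $f(2g)$ in the second. In both trees, the distance from a leaf of $t$ to any other taxon is the former distance from $i$ to that taxon.
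\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{structure}.}
(a) Since $|A|\geq2$, the set $A$ contains a cherry $\{b,b'\}$ of $\T$. These taxa are not twins, so we can name them so that $l_{b'z}-l_{bz}$ is a constant $\delta>0$ for $z\in B$. Since $A|B$ is also a split of $\T'$, the difference $l'_{b'z}-l'_{bz}$ is a constant $\eta$ for $z\in B$. Thus every $l_{bz}$ with $z\in B$ solves (\ref{chord}), and so these distances take at most $K$ values. For any $a\in A$, the difference $l_{az}-l_{bz}$ is constant on $B$, and the claim follows.

(b) With at least four taxa, every interior vertex is incident with an interior edge. So, by Fact Three, the midpoint of the path between any two taxa $a$ and $b$ lies in the interior of a pendant edge. Hence $l_{bz}-l_{az}$ has the same non-zero sign for all $z\neq a,b$. Write $a\prec b$ if this sign is positive. If $a\prec b\prec c$, choose a fourth taxon $z$. Then $l_{az}<l_{bz}<l_{cz}$, so $a\prec c$. Thus $\prec$ is a total order, and we number the taxa accordingly.
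\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{chords}.}
(a) Put $u=1+x/(k(1-p))$, so that $\psi_\D(x)=p+(1-p)u^{-k}$. Let $\alpha=(p-p')/(1-p')\geq0$ and $\beta=(1-p)/(1-p')>0$. Then
$$f(x)=k'(1-p')\big[(\alpha+\beta u^{-k})^{-1/k'}-1\big],\qquad x\geq0 .$$
So $f'$ is a positive multiple of $(\alpha+\beta u^{-k})^{-1-1/k'}u^{-k-1}$, and
$$\frac{d}{du}\log f'=\frac{(k/k'-1)\beta u^{-k}-(k+1)\alpha}{u(\alpha+\beta u^{-k})}.$$
The numerator is monotone in $u$, and it changes sign on $u>1$ exactly when (\ref{infl}) holds. If it does not change sign, then $K=1$.

Otherwise, there is an $x_0$ such that $f'$ is strictly increasing before $x_0$ and strictly decreasing after it. The derivative $f'(x+\delta)-f'(x)$ of the left side of (\ref{chord}) is then positive for $x\leq x_0-\delta$, negative for $x\geq x_0$, and strictly decreasing in between. It has at most one zero, so $K\leq2$ by Rolle's theorem.

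(b) We use Wilkie's theorem \cite{wilkie} that $(\RR,+,\cdot,<,\exp)$ is o-minimal, together with the uniform finiteness theorem \cite[Chapter 3]{vdd}. These say that every subset of $\RR$ definable in this structure is a finite union of points and intervals, and that the number of pieces is bounded in any definable family of such subsets.

For $\D\in\F_c$, the function $\psi_\D$ is a combination of at most $c$ functions of the form $e^{-rx}$ or $(1+\theta x)^{-k}$. It is therefore definable jointly in $x$ and its parameters. The solution set of (\ref{chord}) is
$$Z=\{x>0:\ \psi_\D(x)=\psi_{\D'}(y)\mbox{ and }\psi_\D(x+\delta)=\psi_{\D'}(y+\eta)\mbox{ for some }y>0\}.$$
These sets form a definable family, indexed by $\delta$, $\eta$ and the parameters of $\D$ and $\D'$. So the number of pieces of $Z$ is bounded in terms of $c$.

It remains to show that $Z$ contains no interval when $\D\neq\D'$. By symmetry we may assume that $I=[0,\infty)$. If $Z$ contained an interval, then (\ref{chord}) would hold for all $x>0$, by analyticity. The definable function $f(x)-\eta x/\delta$ would then take the same value at $1,1+\delta,1+2\delta,\ldots$. This level set is infinite, so it contains an interval. On that interval $f$ is affine, contrary to Fact Two.
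\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{interp}.}
By adding points we may assume that $m=2c-1$. Put $x_0=y_0=z_0=0$. Let $\D$ have masses $w^0_s$ at the points $r_s^0$, and consider the $2c$ equations
$$\sum_{s=1}^cw_se^{-r_sy_t}=\psi_\D(x_t),\qquad t=0,\ldots,2c-1,$$
in the $2c$ unknowns $(w,r)$. They hold at $x=y=z$ and $(w,r)=(w^0,r^0)$. If the Jacobian were singular there, some non-zero function
$$u\mapsto\sum_{s=1}^c(a_s+b_su)e^{-r^0_su}$$
would vanish at the $2c$ points $z_t$. But a non-zero function of this form has at most $2c-1$ real zeros \cite[Part V, Problem 75]{ps}.

So, for $x$ and $y$ near $z$, the implicit function theorem gives a solution with positive $w_s$ and distinct positive $r_s$. The equation for $t=0$ says that the $w_s$ sum to $1$. Let $\mu=\sum_sw_sr_s$, and let $\D'$ have mass $w_s$ at $r_s/\mu$. Then $\D'$ has mean $1$, and $\psi_{\D'}(\mu y_t)=\psi_\D(x_t)$ for all $t$.
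\hfill$\Box$

\end{document}
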